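# Exact Asymptotics for the Nonidentifiability Probability of Multiple PSK Sources

Claude

*Autonomous unpublished manuscript*

**Abstract—** Consider $N$ noise-free samples of a full-column-rank mixture of $d\ge3$ independent, uniformly distributed $L$-PSK sources, where $L\ge 3$. We find the asymptotic probability that the constant modulus property fails to identify the sources. For fixed even $L$ it is
$$(1+o(1))\,L^2\binom d3\Big(\frac{3(L-1)}{L^2}\Big)^N$$
as $N\to\infty$, uniformly over all $d$ with $N\ge 2d+6$. For fixed odd $L$ we obtain the corresponding formula, whose exponential base is $2/L$. The range is optimal to within seven samples. For fixed $d$ and $N\ge4d-4$, the probability is asymptotic to $\binom d2\binom N2L^{3-N}$ as $L\to\infty$. The lower bounds show that a published upper bound decays too fast in both $N$ and $L$.

**Index Terms—** Blind source separation, constant modulus signals, identifiability, Littlewood–Offord problem, phase-shift keying (PSK), unit distances.

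## I. INTRODUCTION

Superimposed communication signals can be separated using only the fact that each has constant modulus (CM). The analytical algorithm of [2] does this from a finite block of data, so one wants to know when such a block determines the sources. For finite alphabets, [3] gave a sufficient condition that requires essentially every combination of symbols to be received. Further conditions for CM identifiability appear in [4] and [5], and exponential bounds for a different finite-alphabet model appear in [6].

Leshem, Petrochilos, and van der Veen [1] proved that $d(d-1)+1$ samples almost surely identify $d$ continuous CM sources. For discrete sources they gave a subexponential bound on the failure probability. For $L$-PSK with $L$ even they also stated a stronger bound [1, (25)], which is at most a polynomial in $d$ times $(2/L)^{N-1}$.

We determine how small the failure probability $p(L,d,N)$ really is. For $L\ge3$ and $d\ge3$, define $\theta$ and $M$ as follows.

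| Alphabet | $\theta$ | $M$ |
|---|---|---|
| $L\ge4$ even | $3(L-1)/L^2$ | $L^2\binom d3$ |
| $L\ge5$ odd | $2/L$ | $\binom L2\binom d2$ |
| $L=3$ | $2/3$ | $3\binom d2+3\binom d3$ |

For independent uniform symbols and no noise, our main result is
$$p(L,d,N)=M\theta^N\big(1+O(e^{-cN})\big)\qquad\text{for } N\ge 2d+6, \tag{1}$$
where $c>0$ and the implied constant depend only on $L$. For $N\le 2d-2$ the probability is bounded away from zero, so at most seven values of $N$ can be added to the range. For fixed $d$ and $N\ge4d-4$ we also prove
$$p(L,d,N)=\binom d2\binom N2L^{3-N}\big(1+O(1/L)\big)\qquad\text{as } L\to\infty. \tag{2}$$

Each formula contradicts [1, (25)]. The derivation of that bound fails at [1, (21)], where the expression given for a moment generating function vanishes at the origin. The continuous-alphabet result of [1] is unaffected.

The closest precedent for (1) is Odlyzko's theorem [7]. The span of $d$ random vectors in $\{\pm1\}^N$ contains a further sign vector with probability $(1+o(1))4\binom d3(3/4)^N$, provided $d\le N-10N/\log N$. Kahn, Komlós, and Szemerédi [8] extended this to $d\le N-C$. In the CM problem the competing signals form a continuum and the constraints are quadratic, so these theorems do not apply.

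We borrow linearization from [2], and from [8] the idea of exchanging samples for auxiliary random equations. Our exchange replaces quadratic equations by linear ones, and its gain comes from the unit distance bound in the plane. Incidence bounds were used for quadratic anticoncentration by Costello [9]. Bounds for random sums on curves, as the number of summands grows, are given in [10] and [11].

Section II sets up the problem. Section III finds the largest nonidentifiable sets of symbol vectors. Section IV proves (1), and Section V proves (2). Section VI gives examples.

## II. THE IDENTIFICATION PROBLEM

Let $\mu$ be the group of $L$th roots of unity. Throughout, $L\ge3$ and $d\ge3$. We observe
$$x(n)=As(n),\qquad n=1,\dots,N,$$
where $A$ has $d$ linearly independent columns and the $s(n)$ are independent and uniform on $\mu^d$.

The data are *identifiable* if every representation $x(n)=Bz(n)$ with $d$ unit-modulus sources has $B$ equal to $A$, up to the order and phases of its columns. As in [1], the competing sources need not take values in $\mu$. We write $p(L,d,N)$ for the probability that the data are not identifiable.

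For a row vector $g\in\mathbb C^d$, put
$$E(g)=\{s\in\mu^d:|gs|=1\},\qquad q(g)=|E(g)|/L^d .$$
The *weight* of $g$ is its number of nonzero entries. We say that $g$ *fits* if every sample lies in $E(g)$. The standard unit row vectors are $e_1,\dots,e_d$. The following criterion is standard; compare [2], [5].

**Lemma 1:** The data are nonidentifiable if and only if some vector of weight at least two fits.

*Proof:* Suppose such a $g$ fits and $g_i\ne0$. Replace row $i$ of the identity matrix by $g$ to obtain an invertible matrix $G$. Then $x(n)=(AG^{-1})(Gs(n))$ is an inequivalent representation.

Suppose no such vector fits. The samples must span $\mathbb C^d$. Otherwise some $h\neq0$ annihilates them all, $h$ has weight at least two, and $e_1+th$ fits for every $t$. Hence any other representation has $z(n)=Gs(n)$ and $B=AG^{-1}$ with $G$ invertible. Each row of $G$ fits, so it has a single nonzero entry, of modulus one. ∎

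## III. IDENTIFIABILITY WITH MANY DISTINCT SAMPLES

We first maximize $q(g)$. Two circles with different centers meet in at most two points. Therefore
$$\#\{s\in\mu:|as+w|=1\}\le2\qquad\text{if } a,w\ne0. \tag{3}$$
We also use the following identity for numbers of modulus one:
$$|z_1+z_2+z_3|^2-1=\frac{(z_1+z_2)(z_1+z_3)(z_2+z_3)}{z_1z_2z_3}. \tag{4}$$

Write $g\sim g'$ if the two vectors differ by a common phase and by multiplication of individual entries by elements of $\mu$. Then $q(g)=q(g')$.

Suppose $g$ has exactly three nonzero entries $g_h,g_i,g_j$. Call the index $h$ *special* if $|g_h|=1$ and $g_i/g_j\in-\mu$. Its *cancellation set* is $\{s\in\mu^d:g_is_i+g_js_j=0\}$.

**Lemma 2:** If $g=(g_1,g_2,g_3)$ has weight three, then $q(g)\le\theta$. Equality holds exactly when $L$ is even and $g\sim(1,1,1)$, or $L=3$ and $g\sim(1,1,1)/\sqrt3$.

*Proof:* Suppose some index, say 1, is not special. Fix $s_2,s_3$ and let $w=g_2s_2+g_3s_3$. If $w\ne0$, at most two values of $s_1$ give a point of $E(g)$, by (3). If $w=0$, none does, because then $|g_1|\ne1$. Thus $q(g)\le2/L$. For even $L$ this is less than $\theta$. For odd $L$, the equality case is settled in the Appendix.

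If all three indices are special, multiplying the three ratios gives $1\in-\mu$. So $L$ is even and $g\sim(1,1,1)$. By (4), $E(1,1,1)$ is the union of the three events $s_i=-s_j$. They have probability $1/L$ each, are pairwise independent, and cannot all occur. Hence $q(g)=3/L-3/L^2$. ∎

**Theorem 3:** Every $g$ of weight at least two has $q(g)\le\theta$. Exactly $M$ sets $E(g)$ attain equality:

1. for even $L$, the sets $\{s:(s_i+as_j)(s_i+bs_k)(as_j+bs_k)=0\}$ with $i<j<k$ and $a,b\in\mu$;
2. for odd $L$, the sets $\{s:s_i/s_j\in\{a,b\}\}$ with $i<j$ and distinct $a,b\in\mu$;
3. for $L=3$, also the sets $\{s:s_is_js_k\ne a\}$ with $i<j<k$ and $a\in\mu$.

*Proof:* For weight two, (3) gives $q(g)\le2/L$, with equality only for sets of the form in item 2. Each such set occurs: choose $-g_j/g_i\ne0$ equidistant from $a$ and $b$, and scale $g$. Weight three is covered by Lemma 2.

Now let $g_1,\dots,g_k$ be the nonzero entries, with $k\ge4$, and put $w=\sum_{i\ge3}g_is_i$. A common rotation by an element of $\mu$ preserves the law of $(s_1,s_2)$. Conditioning on $w$ therefore gives
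$$q(g)=\mathbb E_w\,q(g_1,g_2,w)\le\theta. \tag{5}$$
By Lemma 2, equality would force every value of $w$ into $\{0\}\cup g_1\mu$. But a sum of two $L$-element subsets of $\mathbb C$ has at least $2L-1>L+1$ elements. So the inequality is strict.

It remains to check that the listed sets are distinct. In the coordinates $(s_j/s_i,s_k/s_i)\in\mu^2$, a set in item 1 consists of a row, a column, and a diagonal. It contains no other full row or column, so it determines $a$ and $b$, and it depends on all three sources. Distinctness in items 2 and 3 is immediate. ∎

We call these $M$ sets *extremal*. By Lemma 1, any collection of more than $\theta L^d$ distinct symbol vectors gives identifiable data, and this number cannot be lowered. Also, $p(L,d,N)\ge\theta^N$ for every $N$.

## IV. IDENTIFIABILITY WITH RANDOM SAMPLES

The extremal sets give the main term of (1). We must show that all other vectors together contribute much less, even when $N$ barely exceeds their $2d-1$ real degrees of freedom.

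### A. Linearization and Bézout's Theorem

**Lemma 4:** Let $H_1,\dots,H_N$ be i.i.d. affine hyperplanes in a complex affine space, drawn from a finite family. Let $Z$ be a variety of pure dimension $m\le N$ and degree $\Delta$. Suppose every point of a subset $Y\subseteq Z$ lies in $H_1$ with probability at most $q$. Then
$$\Pr(Y\cap H_1\cap\dots\cap H_N\ne\emptyset)\le\Delta\binom Nm q^{N-m}.$$

*Proof:* We use induction on $N$. The case $N=m$ is trivial. Degrees add over components, so we may assume that $Z$ is irreducible and $Y\ne\emptyset$.

The event $Z\subseteq H_1$ has probability at most $q$. Outside this event, Bézout's theorem [12] shows that $Z\cap H_1$ is empty, or has pure dimension $m-1$ and degree at most $\Delta$. The induction hypothesis bounds the probability by
$$q\,\Delta\binom{N-1}{m}q^{N-1-m}+\Delta\binom{N-1}{m-1}q^{N-m},$$
where the second term is absent if $m=0$. This equals the claimed bound. ∎

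With $Q_{ij}=g_i\bar g_j$, the condition $|gs|=1$ becomes the hyperplane equation $\sum_{i,j}Q_{ij}s_i\bar s_j=1$. For a $k$-dimensional subspace $V\subseteq\mathbb C^d$, let
$$Z_V=\{(g_i\bar h_j)_{i,j}:g,h\in V\}.$$
This is the cone over a Segre variety. It has dimension $2k-1$ and degree $\binom{2k-2}{k-1}\le4^k$ [12]. For $N\ge2k-1$, Lemma 4 gives
$$\Pr\big(\text{some }g\in V\text{ with }q(g)\le q\text{ fits}\big)\le4^k\binom N{2k-1}q^{N-2k+1}. \tag{6}$$

This will suffice when the weight is bounded or $q(g)\le L^{-0.3d}$. The intermediate values need another argument.

### B. Exchanging Quadratic Equations for Linear Ones

For $I\subseteq\{1,\dots,d\}$, define
$$\rho_I(g)=\max_{w\in\mathbb C}\Pr\Big(\sum_{i\in I}g_is_i=w\Big).$$
We use two classical results.

- Any $n$ points in the plane determine $O(n^{4/3})$ unit distances [13].
- A sum of $k$ nonzero real numbers with independent uniform signs takes any given value with probability at most $\binom{k}{\lfloor k/2\rfloor}2^{-k}\le k^{-1/2}$ [14]. Projection on a generic direction gives the same bound for complex numbers.

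**Lemma 5:** There is an absolute constant $C_0\ge1$ such that, for all $g$ and $I$,
$$q(g)\le C_0\max\{\rho_I(g),\rho_{I^c}(g)\}^{2/3}.$$
In particular, a vector of weight $k\ge2$ has $q(g)\le C_0\lfloor k/2\rfloor^{-1/3}$.

*Proof:* Let $\rho$ be the maximum and put $m=\lfloor1/\rho\rfloor\ge1/(2\rho)$. A finitely supported distribution whose atoms are at most $1/m$ is a mixture of uniform distributions on $m$-element sets. Apply this to the two independent partial sums.

For $m$-element sets $U,U'\subset\mathbb C$, pairs with $|u+u'|=1$ give unit distances in $U\cup(-U')$. Their proportion is thus $O(m^{4/3}/m^2)=O(\rho^{2/3})$. Averaging proves the first claim.

For the second, divide the support of $g$ evenly between $I$ and $I^c$. Generate each $s_i$ by choosing two distinct symbols uniformly and then one of the two. Given the pairs, each partial sum is a constant plus a signed sum with at least $\lfloor k/2\rfloor$ nonzero terms. Hence $\rho\le\lfloor k/2\rfloor^{-1/2}$. ∎

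A complex linear equation on $g$ improves (6) by a factor $q^2$. Lemma 5 lets us guess such an equation at a cost of order $q^{-3/2}$. The next lemma collects the net gain from a number of equations proportional to $d$.

**Lemma 6:** There are absolute constants $C_1\ge1$ and $d_0$ such that, for $d\ge d_0$, $N\ge2d+2$, and $L^{-0.3d}\le q\le1$,
$$\Pr\big(\text{some }g\text{ with }q/2<q(g)\le q\text{ fits}\big)\le(C_1q^{1/100})^N .$$

*Proof:* Partition the coordinates into two fixed sets, each of size at least $(d-1)/2$. Put $\rho=(q/(2C_0))^{3/2}$. By Lemma 5, each $g$ under consideration has $\rho_I(g)\ge\rho$ for one of the two sets $I$. Fix $I$, and let $\mathcal F$ be the event that such a $g$ fits.

Set $r=\lfloor d/25\rfloor$. If $d_0$ is large enough, then
$$L^{r-|I|}\le L^{0.5-0.01d}\,q^{3/2}\le\rho/2. \tag{7}$$
Draw $u(0),\dots,u(r)$ uniformly from $\mu^I$, independently of each other and of the samples. Writing $h_I$ for the restriction of $h$ to $I$, define
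$$V=\{h\in\mathbb C^d:h_Iu(0)=\dots=h_Iu(r)\}.$$

Fix $g$ with $\rho_I(g)\ge\rho$, and let $w$ be a most likely value of $g_Iu(0)$. An affine subspace of dimension at most $r$ contains at most $L^r$ points of $\mu^I$, since some $r$ coordinates determine the others. By (7), whatever the earlier draws were, each $u(j)$ has probability at least $\rho/2$ of satisfying $g_Iu(j)=w$ and lying outside their affine hull. Thus
$$\Pr(g\in V,\ \dim V=d-r)\ge(\rho/2)^{r+1}.$$

For each sample sequence in $\mathcal F$, choose one witnessing $g$ and apply this inequality. On the other hand, $V$ is independent of the samples, so (6) applies conditionally on $V$. Together these give
$$\Pr(\mathcal F)\,(\rho/2)^{r+1}\le4^d\,2^N q^{N-2(d-r)+1}.$$
Substituting the value of $\rho$ yields
$$\Pr(\mathcal F)\le C^Nq^{\,N-2d+(r-1)/2}$$
with an absolute constant $C$. The exponent of $q$ is at least $N-2d-1+d/50\ge N/100$. Adding the bounds for the two choices of $I$ completes the proof. ∎

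### C. The Probability of Nonidentifiability

**Theorem 7:** For each $L\ge3$ there are $c,C>0$ such that, for all $d\ge3$ and $N\ge2d+6$,
$$\left|\frac{p(L,d,N)}{M\theta^N}-1\right|\le Ce^{-cN}.$$
For even $L$, the same estimate holds if the competing sources are required to take values in $\mu$.

*Proof:* Call a quantity *negligible* if it is $O(e^{-cN}\theta^N)$, with constants depending only on $L$. Note that $1\le M\le L^2N^3$.

Two distinct extremal sets together involve at most six coordinates, so their intersection has probability at most $\theta-L^{-6}$. By inclusion–exclusion, the probability that some extremal set contains all the samples lies between
$$M\theta^N-M^2(\theta-L^{-6})^N\quad\text{and}\quad M\theta^N. \tag{8}$$
The difference is negligible. By Lemma 1 and Theorem 3, it remains to treat vectors with $q(g)<\theta$.

Put $q_0=(C_1L)^{-100}$. By Lemma 5, we can choose $K=K(L)\ge\max\{d_0,3\}$ so that every vector of weight greater than $K$ has $q(g)\le q_0$. Enlarge $K$ so that
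$$2d\,L^{1-d/70}\le e^{-d/100}\qquad\text{for all } d>K. \tag{9}$$

*1) Weight at most $K$.* Both $q(g)$ and $\theta$ are multiples of $L^{-K}$, so $q(g)\le\theta-L^{-K}$. Apply (6) to every coordinate subspace of dimension $\min\{K,d\}$. The total probability is at most
$$4^KN^{3K}(\theta-L^{-K})^{N-2K},$$
which is negligible. The other two cases arise only when $d>K$.

*2) $L^{-0.3d}<q(g)\le q_0$.* Apply Lemma 6 to those $q=2^{-j}q_0$ that exceed $L^{-0.3d}$. The total is at most
$$L^{-N}\sum_{j\ge0}2^{-jN/100}=O(L^{-N}).$$
This is negligible because $\theta\ge2/L$.

*3) $q(g)\le L^{-0.3d}$.* Let $t=N-2d+1\ge7$. Since $\binom N{2d-1}\le(2d)^t$, inequality (6) with $V=\mathbb C^d$ gives the bound $4^d(2dL^{-0.3d})^t$. Also $\theta^N\ge4^dL^{-2d-t}$. Using $2d\le2dt/7$ and (9), the ratio of the bound to $\theta^N$ is at most
$$L^{2d}\big(2dL^{1-0.3d}\big)^t\le\big(2dL^{1-d/70}\big)^t\le e^{-dt/100}\le e^{-N/100}.$$

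This proves the first assertion. For even $L$, two of the terms of $s_i+as_j+bs_k$ cancel on the corresponding extremal set, so the sum belongs to $\mu$. The lower bound in (8) therefore remains valid when competitors are restricted to $\mu$. The restriction cannot increase the failure probability, so the second assertion follows. ∎

### D. Too Few Samples

The next statement turns the usual count of equations and unknowns into a lower bound. See [4] for local identifiability in general.

**Proposition 8:** If $N\le2d-2$, then $p(L,d,N)\ge\prod_{m\ge2}\big(1-(2/3)^m\big)>0$.

*Proof:* The vectors $z(n)=(s_j(n)/s_1(n))_{j\ge2}$ are independent and uniform on $\mu^{d-1}\subset\mathbb R^{2d-2}$.

Such a vector lies in a given real affine subspace of codimension $m$ with probability at most $(2/3)^m$. To see this, reveal its complex coordinates in turn. Coordinate $j$ is confined to a real affine subspace of $\mathbb C$ of codimension $m_j\in\{0,1,2\}$, where $\sum_j m_j=m$. The respective probabilities are at most $1$, $2/L$, and $1/L$.

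Consequently $z(1),\dots,z(N)$ are affinely independent over $\mathbb R$ with at least the stated probability. Restrict $g_1$ to be real. The map $g\mapsto(|gs(n)|^2)_{n\le N}$ from $\mathbb R^{2d-1}$ to $\mathbb R^N$ has derivative
$$h\mapsto2\Big(h_1+\operatorname{Re}\sum_{j\ge2}h_jz_j(n)\Big)_{n\le N}$$
at $e_1$, and affine independence makes it surjective. By the implicit function theorem, a curve of fitting vectors passes through $e_1$. Its other points near $e_1$ have weight at least two. ∎

## V. DEPENDENCE ON THE ALPHABET SIZE

When $L$ grows and $N$ is fixed, a different event dominates: two sources are proportional on all but two samples.

We use a theorem of Beukers and Smyth [15]. Let $f(x,y)$ be a nonzero complex Laurent polynomial whose Newton polygon has area $v$. Suppose $f$ has no factor $x^ay^b-\omega$ with $(a,b)\ne(0,0)$ and $\omega$ a root of unity. Then $f$ has at most $22v$ zeros whose coordinates are both roots of unity.

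**Lemma 9:** There is an absolute constant $C_2$ with the following properties.

1. If $g$ has weight three, the part of $E(g)$ outside the cancellation sets of its special indices has probability at most $C_2/L^2$.
2. If $g$ has weight at least four, then $q(g)\le C_2/L^2$.

*Proof:* For weight three, put $x=s_1/s_3$ and $y=s_2/s_3$. The set $E(g)$ is given by the zeros in $\mu^2$ of
$$f(x,y)=(g_1x+g_2y+g_3)(\bar g_1/x+\bar g_2/y+\bar g_3)-1.$$
Divide out all factors of the form $x^ay^b-\omega$. By [15], the quotient has a bounded number of zeros in $\mu^2$.

Suppose $(x_0,y_0)\in\mu^2$ is a zero of a removed factor. Then the Laurent polynomial $g_1x_0z^b+g_2y_0z^{-a}+g_3$ has modulus one on $|z|=1$, and hence is a monomial. Its three exponents are not all equal. So two of its terms cancel and the third has modulus one. The point therefore lies in the cancellation set of a special index.

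For weight at least four, use (5). Unless $|w|\in\{0,1,|g_1|,|g_2|\}$, the vector $(g_1,g_2,w)$ has weight three and no special index, so it contributes $O(L^{-2})$. We have $\Pr(w=0)\le1/L$. By Theorem 3 and scaling, each nonzero value of $|w|$ has probability at most $3/L$. Since $q(g_1,g_2,w)\le3/L$ always, the exceptional values contribute at most $30/L^2$. ∎

**Theorem 10:** Fix $d\ge3$ and $N\ge4d-4$. As $L\to\infty$,
$$p(L,d,N)=\binom d2\binom N2L^{3-N}+O(L^{2-N}),$$
where the implied constant depends on $d$ and $N$.

*Proof:* For $i<j$ and a two-element set $T$ of sample times, let $F(i,j,T)$ be the event that $s_i(n)/s_j(n)$ is constant outside $T$. Its probability is $L^{3-N}$. Events with different pairs $(i,j)$ are pairwise independent. Two events with the same pair force the ratio to be constant on at least $N-1$ samples. Thus the union $F$ of these events has the probability stated in the theorem.

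*Lower bound.* Condition on sources $i$ and $j$, assume $F(i,j,T)$ holds, and let $a$ be the constant ratio. Choose a third index $h$ and consider
$$g=e_h+\tau(e_i-ae_j),\qquad\tau\ne0. \tag{10}$$
This vector satisfies the constraints outside $T$. For $n\in T$, put $\delta(n)=s_i(n)-as_j(n)$. The constraint at time $n$ is vacuous if $\delta(n)=0$. Otherwise it confines $\tau$ to a circle through $0$ with center $-s_h(n)/\delta(n)$.

Two such circles share a nonzero point unless their centers are collinear with $0$. Over the choice of source $h$, this has probability at most $2/L$. Hence $p(L,d,N)\ge\Pr(F)-O(L^{2-N})$.

*Upper bound.* We show that failure outside $F$ has probability $O(L^{2-N})$. By Lemma 9, the following cases cover all vectors of weight at least two.

1. *$q(g)\le C_2/L^2$.* By (6), the probability is $O(L^{-2(N-2d+1)})$. This is $O(L^{2-N})$ because $N\ge4d-4$.
2. *Weight two.* The set $E(g)$ lies in one of $O(L^2)$ sets of probability $2/L$.
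3. *Weight three, with at least two special indices.* Up to a common phase there are $O(L^2)$ such vectors, each with $q(g)\le3/L$.
4. *Weight three, with exactly one special index.* Up to a common phase, $g$ has the form (10) with $a\in\mu$.

Only the last case needs more argument. Fix $h,i,j,a$, and condition on $T=\{n:s_i(n)\ne as_j(n)\}$. Outside $F$ we have $m=|T|\ge3$. Each particular $T$ has probability at most $L^{m-N}$.

The samples in $T$ are conditionally i.i.d. By Lemma 9, each satisfies the constraint for a given $g$ of this kind with probability at most $2C_2/L^2$. The matrices $(g_k\bar g_l)_{k,l}$ lie in the quadric surface
$$\{Q\in Z_V:Q_{hh}=1\},\qquad V=\operatorname{span}(e_h,\ e_i-ae_j).$$
Lemma 4 bounds the conditional probability that one of these vectors fits by $O(L^{-2(m-2)})$. Summing over the $L$ values of $a$ gives $O(L^{5-N-m})$, which is $O(L^{2-N})$. There are boundedly many choices of $h,i,j,T$. ∎

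## VI. EXAMPLES

For three QPSK sources there are 16 symbol vectors $(1,x,y)$ up to a common phase. Nine of them satisfy $x=-1$, $y=-1$, or $y=-x$. On these nine, the sum of the three sources is itself a QPSK signal. By Theorem 3, any ten of the 16 identify the mixture.

For $d\ge3$ and $N\ge2d+6$, Theorem 7 gives, as $N\to\infty$,
$$p(4,d,N)\sim16\binom d3\Big(\frac9{16}\Big)^N,$$
$$p(7,d,N)\sim21\binom d2\Big(\frac27\Big)^N,\qquad p(8,d,N)\sim64\binom d3\Big(\frac{21}{64}\Big)^N .$$
Since $21/64>2/7$, enlarging the alphabet can increase the failure probability by an exponential factor.

## VII. CONCLUSION

For $d\ge3$ uniform PSK sources over a fixed alphabet of size at least three, we found the exponential rate and the leading constant of the noise-free nonidentifiability probability for $N\ge2d+6$. In this range, failure is almost always caused by just two or three sources. For even $L$, knowing the alphabet does not reduce its probability to first order. For fixed $N\ge4d-4$, the order in the alphabet size is $L^{3-N}$.

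We have not determined whether (1) holds for $2d-1\le N\le2d+5$, and we have not optimized the constants in its error term.

## APPENDIX: THE EQUALITY CASE OF LEMMA 2 FOR ODD $L$

Let $L$ be odd, let $g$ have weight three with $q(g)=2/L$, and suppose index 1 is not special. Then for every $(s_2,s_3)$, the number $w=g_2s_2+g_3s_3$ is nonzero and exactly two symbols $a\neq b$ satisfy $|g_1a+w|=|g_1b+w|=1$.

We first show that $g_2/g_3\in\mu$. Put $v=w/g_1$. The equality $|a+v|=|b+v|$ gives $v/\bar v=ab$, so $v^L$ is real. With $\alpha=g_2/g_1$ and $\beta=g_3/g_1$, the function $\zeta\mapsto(\alpha+\beta\zeta)^L$ is therefore real on $\mu$. Its Fourier coefficients at frequencies $1$ and $-1$ are $L\alpha^{L-1}\beta$ and $L\alpha\beta^{L-1}$. They have equal moduli, so $|g_2|=|g_3|$.

Each pair $\{a,b\}$ allows at most two values of $w$. Hence $w$ takes at most $L(L-1)<L^2$ values, and two different pairs $(s_2,s_3)$ and $(s_2',s_3')$ give the same $w$. A nonzero sum of two numbers of a given modulus determines them up to order. Thus $g_2s_2=g_3s_3'$, and $g_2/g_3\in\mu$.

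If index 2 were special, we would have $g\sim(-1,1,1)$. By (4), this gives $q(g)=(2L-1)/L^2<2/L$. So index 2 is not special, and the same argument shows $g_1/g_3\in\mu$. We may therefore assume that $g$ is a multiple of $(1,1,1)$.

The right side of (4) now has a single value $\eta$ on $E(g)$. Since $E(g)$ contains a point with $s_2=s_3$, the number $\eta$ is twice an algebraic integer, and so is not a unit. On the other hand, for odd $L$,
$$\prod_{\zeta\in\mu\setminus\{1\}}(1+\zeta)=1,$$
so the right side of (4) is a unit whenever the three symbols are distinct. Hence no point of $E(g)$ has three distinct entries.

For $s_2\ne s_3$, the two solutions must then be $s_1=s_2$ and $s_1=s_3$. By symmetry, $E(g)$ contains every $(b,a,a)$ with $b\ne a$. For fixed $a$ these are $L-1$ solutions, so $L=3$. It follows that $g\sim(1,1,1)/\sqrt3$. Conversely, for $L=3$ this vector has $E(g)=\{s:s_1s_2s_3\ne1\}$, which has probability $2/3$. ∎
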